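# False Consensus Is Unstable: Noisy Agreement Protocols Aggregate All Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties who take turns announcing their forecasts soon agree, but what they agree on can be far worse than the forecast they would make by pooling their information. Known theorems that exclude such a *false consensus* either restrict how the label depends on the parties' signals or need messages of unbounded precision. We show that neither restriction is necessary. Let two Bayesians exchange honest forecasts through a Gaussian channel with any fixed noise level. For every label function and almost every prior, their forecasts converge to the pooled-information forecast.

The convergence takes smoothed polynomial time. After a random perturbation of size $\eta$ to an arbitrary prior with $N$ signals per party, $\mathrm{poly}(N,1/\epsilon,\log(1/\eta))$ rounds give squared error $\epsilon$. For independent signals and a label function of rank $r$, the dependence on $N$ improves to $\mathrm{poly}(r,\log N)$. We also remove the prior. On adversarial sequences, we give conversation-calibrated forecasters who compete with every function of both signals, using a number of rounds polylogarithmic in the horizon. The proofs rest on a conservation law: a Bayesian conversation preserves volume in the space of log-likelihoods.

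## 1 Introduction

A physician and a predictive model must judge whether a drug will help a patient. The model sees a genetic marker and the physician sees a clinical sign. Suppose these are independent fair bits, and the drug helps exactly when they differ. Each party forecasts $1/2$ and learns nothing from hearing the other say so. They agree forever, although together they know the answer.

Collina, Goel, Gupta and Roth [CGGR25] proposed agreement protocols as an interface between a human and a model. They showed that tractable calibration conditions force quick agreement, and that conversation improves on the parties' opening forecasts. The example shows what is missing: the conversation need not come close to the accuracy of pooled information. We would like a guarantee that it does, subject to two requirements.

1. The label may depend on the two signals in any way. Collaboration matters most when the signals are complements, as in the example.
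2. The messages should be honest forecasts, heard with limited precision. Nobody can convey a clinical impression in the twentieth digit of a probability.

We show that both requirements can be met. The consensus in the example is an unstable equilibrium. A tiny asymmetry in the prior grows exponentially under noisy conversation, even when it is far too small to be heard in any one message. Every other false consensus that the parties might approach is unstable too.

### 1.1 Our Model and Results

The model observes a signal $a$ and the human observes a signal $b$, each taking at most $N$ values. The *pooled forecast* of the label $y$ is $f(a,b)=\mathbb E[y\mid a,b]$. The parties alternate announcing their posterior expectations of $y$. Each announcement is corrupted by Gaussian noise of a fixed variance $\sigma^2>0$. When $\sigma=1$, a message carries less than a sixth of a bit.

**Generic Priors.** Our first result places no condition on $f$.

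**Theorem 1.1** (Informal, see Corollary 3.2). *For every $f$, every noise level, and almost every prior, both parties' forecasts converge almost surely to $f(a,b)$.*

**Smoothed Convergence Rates.** To obtain a rate, start from any prior and reweight each signal by an independent random factor of roughly $1\pm\eta$.

**Theorem 1.2** (Informal, see Theorem 3.1). *With probability $1-\delta$ over the perturbation, the forecasts are within mean squared error $\epsilon$ of $f(a,b)$ after $\mathrm{poly}(N,1/\epsilon,\log\frac1{\eta\delta})$ rounds. If the signals are independent and the matrix $f$ has rank $r$, then $\mathrm{poly}(r,1/\epsilon,\log\frac N{\eta\delta})$ rounds suffice.*

So exponentially small perturbations suffice, and slow priors are exponentially rare. The second bound allows exponentially large signal spaces. For example, it is polynomial in $\ell$ when the signals are independent $\ell$-bit strings and $f$ is a quadratic polynomial in their bits. Theorem 3.3 shows that $\Omega(r\log(1/\eta))$ rounds can be necessary. The degree of our polynomial is large and depends on $\sigma$. We have not optimized it.

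**Removing the Prior.** Calibration tolerates a small error, and that error is enough to pay for a perturbation. This lets us reverse the online-to-one-shot reduction of [CGGR25].

**Theorem 1.3** (Informal, see Theorem 5.1). *There are forecasting algorithms, running in time polynomial in $N$, $1/\epsilon$ and the number of days $T$, with the following guarantee on any adversarial sequence. They exchange $\mathrm{poly}(N,1/\epsilon,\log T)$ noisy messages per day, their conversation calibration error vanishes, and their average regret to the best function of both signals is at most $\epsilon+o(1)$.*

This theorem concerns particular algorithms. Conversation calibration alone cannot force aggregation, since the constant forecast in the opening example satisfies it.

### 1.2 Related Work

**Agreement.** Aumann [Aum76] and Geanakoplos and Polemarchakis [GP82] showed that Bayesians reach agreement. Aaronson [Aar05] bounded the number of messages, and [CGGR25] replaced Bayesian rationality with calibration. Our protocol is a Gaussian version of Aaronson's smoothed standard protocol, which he introduced to make Bayesians easier to simulate. Pawlowitsch, Schrott and Toneian [PST26] prove agreement theorems that allow noisy communication. None of these results guarantees pooled accuracy over a noisy channel.

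**Aggregation.** The closest precedent for Theorem 1.1 is in [GP82], which shows that *exact* posteriors generically reveal all the relevant information. That argument reads a signal off the exact value of a real number, and it does not survive noise.

Guarantees that tolerate imprecision have needed structure. Kong and Schoenebeck [KS23] assume conditionally independent signals. Frongillo, Neyman and Waggoner [FNW23] assume a substitutes condition. Collina et al. [CG+26] assume a weak learning condition, and show that their approach requires it. All three conditions exclude our opening example, as does Ostrovsky's separability condition for markets [Ost12]. Shi et al. [SH+26] show that exact forecasts aggregate a family of chained parities.

Bedaywi et al. [BEHR26] exhibit simple games in which agreement on actions performs badly, and they design short protocols with other kinds of messages. A designed protocol can always send a signal in $\lceil\log_2N\rceil$ bits. Our question is what honest forecasts accomplish on their own.

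**Dynamics.** Our perturbation model follows smoothed analysis [ST04]. Volume preservation is a known obstruction to the stability of mixed equilibria under replicator and related dynamics [Hof96, FV+20]. The growth that we exploit is that of random Fibonacci sequences [Vis00], which follows from Furstenberg's theorem [Fur63]. We control nonlinear terms with invariant cones, a standard tool of hyperbolic dynamics.

Our result also resembles saddle point avoidance in optimization. There, randomly initialized gradient descent can take exponential time [DJ+17], and polynomial bounds are obtained by perturbing repeatedly [JG+17]. Here, volume preservation makes a single perturbation enough.

## 2 Preliminaries

Fix $\sigma>0$. Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $\sigma$, and may change between lines.

The signals lie in disjoint finite sets $\mathcal A$ and $\mathcal B$, each of size at most $N$, where $N\ge2$. A prior $\mu$ is a distribution on $\mathcal A\times\mathcal B$ under which every signal has positive probability. We write $\mu(i)$ for the marginal mass of a signal $i\in\mathcal A\cup\mathcal B$. The label lies in $[0,1]$ and has conditional mean $f:\mathcal A\times\mathcal B\to[0,1]$.

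**Definition 2.1** (Tilts and Perturbations). For $\theta=(u,w)\in\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal B}$, the *tilted prior* is
$$\mu_\theta(a,b)\propto\mu(a,b)\,e^{u(a)+w(b)}.$$
Tilting leaves the conditional law of the label unchanged. An *$\eta$-perturbation* is a vector $\theta_0$ with independent $\mathcal N(0,\eta^2)$ coordinates.

> **Protocol 1: Noisy Agreement.**
> The signals are drawn from the commonly known prior $\mu_{\theta_0}$. In each round $k=1,2,\dots$:
> 1. The speaker is the model if $k$ is odd, and the human if $k$ is even.
> 2. The speaker computes $p_k=\mathbb E[y\mid\text{own signal},m_1,\dots,m_{k-1}]$.
> 3. Both parties hear $m_k=p_k+\sigma G_k$, where $G_k$ is a fresh standard Gaussian.

The parties do not stop when their forecasts first come close.

Let $F_\theta(i)=\mathbb E_{\mu_\theta}[f\mid i]$ be the forecast of a party holding signal $i$. The factor $e^{u(a)}$ cancels when we condition on $a$. So the restriction of $F_\theta$ to $\mathcal A$ depends only on $w$, and we call it $\alpha_w$. Likewise we call its restriction to $\mathcal B$ $\beta_u$.

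By Bayes' rule and induction, the posterior given $m_1,\dots,m_k$ is $\mu_{\theta_k}$, where the *state* $\theta_k=(u_k,w_k)$ evolves as follows. For odd $k$,
$$u_k=u_{k-1}-\frac{(m_k-\alpha_{w_{k-1}})^2}{2\sigma^2},\qquad w_k=w_{k-1}. \tag{1}$$
The update for even $k$ is symmetric. The *public forecast* $\bar p_k=\mathbb E_{\mu_{\theta_k}}f$ is a martingale. Every forecast made after round $k$ conditions on more information than $\bar p_k$, so its mean squared error is no larger.

## 3 Aggregation by Bayesians

**Theorem 3.1.** *There is a constant $C=C(\sigma)$ with the following property. Fix $\mu$, $f$, and $\epsilon,\eta,\delta\in(0,1/2]$. Define $D$ in either of two ways:*

- *(General case.) $D=2N$.*
- *(Low-rank case.) $D=2(r+1)^2$, provided that $\mu$ is a product distribution and $f$ has rank at most $r$.*

*With probability at least $1-\delta$ over an $\eta$-perturbation $\theta_0$, Protocol 1 satisfies*
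$$\mathbb E\big[(p_k-f(a,b))^2\mid\theta_0\big]\le\epsilon\qquad\text{for all }k>\Big(\frac D\epsilon\log\frac N{\eta\delta}\Big)^{C}.$$
*The same bound holds for $\bar p_k$.*

**Corollary 3.2.** *Fix $f$. For Lebesgue-almost every common prior, $p_k\to f(a,b)$ almost surely.*

*Proof.* Let $\mathcal S$ be the set of full-support priors under which $\lim_k\mathbb E(\bar p_k-f)^2>0$. Letting $\delta$ and then $\epsilon$ tend to zero in Theorem 3.1 gives $\Pr[\mu_{\theta_0}\in\mathcal S]=0$ for every $\mu$. By Fubini's theorem, there is a $\theta$ for which $\{\mu:\mu_\theta\in\mathcal S\}$ is null. The map $\mu\mapsto\mu_\theta$ is a diffeomorphism of the open simplex, so $\mathcal S$ is null. Outside $\mathcal S$, each party's forecasts form a bounded martingale that converges to $f$ in $L^2$, and hence almost surely. ∎

The next result, proved in Appendix A, shows that the dependence on $r$ and on $\log(1/\eta)$ cannot be removed.

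**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For every power of two $r$, there is an instance with independent uniform signals, $N=2r$, and $\operatorname{rank}f\le r+1$, such that for all $\eta\le c/r$ and $k\le c\sigma^2r\log(1/\eta)$,*
$$\mathbb E(p_k-f)^2\ge3/32.$$
*The expectation includes the $\eta$-perturbation.*

**Remark 3.4.** Noise cannot be replaced by deterministic rounding. In the opening example, suppose $1/2$ is interior to a rounding bucket. For every prior close to uniform, both parties announce that bucket forever.

We first give the intuition for Theorem 3.1. In the opening example, let $x$ and $x'$ be the small public biases of the two bits. The model's forecast depends on its bit in proportion to $x'$, so its message changes $x$ by a random multiple of $x'$. The human's reply changes $x'$ by a random multiple of $x$. Products of such random shears grow exponentially.

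In general, the parties might escape one false consensus only to land extremely close to another. Three facts rule this out.

1. The conversation preserves volume, so the state never concentrates on a tiny set.
2. The conversation contains a long window in which very little is said.
3. Among the states that have not aggregated, only an exponentially small volume can remain quiet throughout such a window.

### 3.1 Conversations Preserve Volume

We first choose a space $V=V_{\mathcal A}\times V_{\mathcal B}$ that contains all the updates (1). In the general case, $V=\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal B}$.

In the low-rank case, take the span of the constant function and the columns $f(\cdot,b)$. Let $V_{\mathcal A}$ be spanned by the pairwise products of its elements. Define $V_{\mathcal B}$ in the same way from the rows. By independence, $\alpha_w$ is a mixture of columns, so the updates lie in $V$. Condition on the component of $\theta_0$ orthogonal to $V$ and absorb it into $\mu$, which remains a product distribution. It suffices to prove the theorem under this conditioning.

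In both cases, we now have $\theta_0\sim\mathcal N(0,\eta^2I_V)$, all states lie in $V$, and $d:=\dim V\le D$. Volume on $V$ refers to the standard inner product.

**Lemma 3.5.** *Condition on any event that depends only on $\theta_0$ and has probability at least $\delta$. For every $k$, the state $\theta_k$ has density at most $N^2/(\delta\eta^d)$.*

*Proof.* Fix the signals $(a,b)$ and the noise $G_1,\dots,G_k$. In an odd round $j$, the message $\alpha_w(a)+\sigma G_j$ is a function of $w$ alone. So (1) has the form $(u,w)\mapsto(u+\varphi(w),w)$, which is a volume-preserving bijection of $V$. Even rounds are symmetric.

The preimage of a set $S$ under $\theta_0\mapsto\theta_k$ therefore has volume $\operatorname{vol}(S)$, and Gaussian measure at most $\eta^{-d}\operatorname{vol}(S)$. Average over the noise, sum over $(a,b)$ using $\mu_{\theta_0}(a,b)\le1$, and divide by $\delta$. ∎

### 3.2 Conversations Slow Down

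Let $I_k$ be the signal set of the speaker in round $k$. For $q>0$, define the *activity* of round $k$ as
$$W_k=(\bar p_k-\bar p_{k-1})^2+\sum_{i\in I_k}\mu_{\theta_{k-1}}(i)^q\,\big(F_{\theta_{k-1}}(i)-\bar p_{k-1}\big)^2 .$$
Taking $q$ small lets us control the forecasts of very unlikely signals.

**Lemma 3.6.** *From any initial state, $\sum_k\mathbb EW_k\le CN/q$ if $q\le1/2$, and $\sum_k\mathbb EW_k\le C\log N$ if $q=1$.*

*Proof.* The squared martingale increments have total expectation at most $1$. For the other term, condition on the past and let $X_i=\mu_{\theta_{k-1}}(i)$. Let $\phi_i$ be the density of $m_k$ given signal $i\in I_k$, and put
$$\bar\phi=\sum_{i\in I_k}X_i\phi_i,\qquad h_i=1-\int\sqrt{\phi_i\bar\phi}.$$
Both densities have second moment at most $1+\sigma^2$. By Cauchy–Schwarz,
$$\big(F_{\theta_{k-1}}(i)-\bar p_{k-1}\big)^2\le\int\big(\sqrt{\phi_i}-\sqrt{\bar\phi}\big)^2\int m^2\big(\sqrt{\phi_i}+\sqrt{\bar\phi}\big)^2\le8(1+\sigma^2)h_i .$$

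Suppose $q\le1/2$. The updated mass is $X_i'=X_i\phi_i(m_k)/\bar\phi(m_k)$. Jensen's inequality gives
$$\mathbb E(X_i')^q\le X_i^q(1-h_i)^{2q}\le X_i^q(1-2qh_i).$$
In the other party's rounds, $\mathbb E(X_i')^q\le X_i^q$ by concavity. So for each signal, the expected sum of $X_i^qh_i$ over its owner's rounds is at most $1/(2q)$.

Suppose $q=1$. The conditional mutual information between $(a,b)$ and $m_k$ is $\sum_iX_i\,\mathrm{KL}(\phi_i\|\bar\phi)\ge2\sum_iX_ih_i$. These terms have total expectation at most $2\log N$. ∎

### 3.3 Few Orbits Stay Near an Unstable Point

We need the following estimate for random shears, proved in Appendix A.

**Lemma 3.7.** *Let $s\in[0,1/\sigma]$, and let $Z_1,Z_2,\dots$ be independent standard Gaussians. Put $S_j=\begin{pmatrix}1&sZ_j\\0&1\end{pmatrix}$ for odd $j$, and $S_j=\begin{pmatrix}1&0\\sZ_j&1\end{pmatrix}$ for even $j$. Let $g_j=|S_j\cdots S_1(1,0)^\top|$. There are constants $\gamma,c,C>0$, depending only on $\sigma$, such that for all $0\le j\le l$,*
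$$\mathbb E\,(g_j/g_l)^\gamma\le Ce^{-cs^2(l-j)}.$$

The next lemma is our main tool. It needs only one non-negligible singular value, and no gap between singular values.

**Lemma 3.8.** *There is an integer constant $C_1\ge15$ such that the following holds for all large integers $n$, with $L=2n^5$ and $R=n^{C_1}$. Let $X,Y$ be Euclidean spaces of total dimension $d\le n$. Let $M:Y\to X$ be linear, with $1/n\le\|M\|\le1$. For independent standard Gaussians $Z_1,\dots,Z_L$, put*
$$\Lambda_j(x,x')=\begin{cases}(x+Z_jMx'/\sigma,\ x')&j\text{ odd},\\ (x,\ x'+Z_jM^\top x/\sigma)&j\text{ even}.\end{cases}$$
*With probability at least $1-n^{-2}$, the following is true. For every open convex set $U$ inside the ball of radius $2R$, and all $C^1$ maps $T_j:U\to X\times Y$ with $\|DT_j-\Lambda_j\|\le R^{-5}$ on $U$,*
$$\operatorname{vol}\{z_0:\ z_0,\dots,z_L\in U\}\le e^{-cn^3},\qquad\text{where }z_j=T_j(z_{j-1}).$$

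*Proof.* The singular value decomposition splits $X\times Y$ into orthogonal invariant planes and a subspace fixed by every $\Lambda_j$. On the plane with singular value $\lambda$, the maps are those of Lemma 3.7 with $s=\lambda/\sigma$.

Take $C_1\ge15/\gamma$. Markov's inequality, Gaussian tails and a union bound show that, with probability at least $1-n^{-2}$:

- all $|Z_j|\le n$;
- in every plane, $g_l\ge g_j/R$ whenever $j\le l\le L$;
- in the plane with the largest singular value, $g_L\ge e^{cn^3}$.

Fix such a sequence $Z$.

*A change of coordinates.* In each plane, at time $j$, use the positively oriented orthonormal basis whose first vector points along $S_j\cdots S_1(1,0)^\top$. Since $\det S_j=1$, the matrix of $S_j$ becomes upper triangular with diagonal $(g_j/g_{j-1},\,g_{j-1}/g_j)$. Its off-diagonal entry has magnitude at most $R$.

Let $\bar g_j=\max_{l\le j}g_l$ and $h_j=\bar g_j/g_j\in[1,R]$. Multiply the first coordinate by $h_j$ and the second by $R^4/h_j$. The diagonal becomes $(\bar g_j/\bar g_{j-1},\,\bar g_{j-1}/\bar g_j)$, and the off-diagonal entry now has magnitude at most $1/R$.

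Collect the first coordinates of all planes in a vector $\xi$. Collect all other coordinates, including those of the fixed subspace, in $\zeta$. Every scale factor lies in $[1,R^4]$. Hence in these coordinates $DT_j$ is within $\rho=2/R$, in operator norm, of a diagonal matrix $\operatorname{diag}(E_j,E_j')$ with
$$E_j\succeq I,\qquad 0\preceq E'_j\preceq I,\qquad \prod_{j\le L}\det E_j\ge e^{cn^3}.$$

*An invariant cone.* Suppose $|\zeta|\le t|\xi|$ with $t\le1$. Any matrix within $\rho$ of $\operatorname{diag}(E_j,E'_j)$ maps $(\xi,\zeta)$ to a vector $(\xi',\zeta')$ with
$$|\xi'|\ge(1-2\rho)|\xi|,\qquad|\zeta'|\le(t+2\rho)|\xi|\le(t+8\rho)|\xi'|.$$
We have $8\rho L\le1$. So a nonzero vector that starts with $\zeta=0$ keeps $\xi\ne0$ and $|\zeta|\le|\xi|$ for all $L$ steps.

This applies to tangent vectors along an orbit that stays in $U$. It also applies to the difference of two such orbits, because convexity of $U$ lets us average $DT_j$ over the segment between them.

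*The volume bound.* Fix $\zeta_0$, and consider the map $\xi_0\mapsto\xi_L$ on the open set of starting points whose orbits stay in $U$. The cone bound for differences shows that this map is injective. The cone bound for tangent vectors shows that step $j$ multiplies its derivative by a matrix within $2\rho$ of $E_j$. Its Jacobian determinant therefore has magnitude at least
$$(1-2\rho)^{dL}\prod_j\det E_j\ge\tfrac12e^{cn^3}.$$
Its image lies in a ball of radius $2R^2$. So the set of such $\xi_0$ has volume at most $2(4R^2)^de^{-cn^3}$.

At time zero, $\xi$ is unscaled. Integrating over the remaining unscaled coordinates costs a factor of at most $(4R)^d$. Since $R^{O(d)}=e^{O(n\log n)}$, the lemma follows with a smaller $c$. ∎

### 3.4 Proof of Theorem 3.1

Let $n$ be the least integer that is at least $D^2/\epsilon$, at least $\log(N/(\eta\delta))$, and at least a large constant depending on $\sigma$. Note that $d\le\sqrt n$. Take $L$ and $R$ from Lemma 3.8, and set
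$$\tau=R^{-6},\qquad\kappa=\tau^{12},\qquad K=R^{300}.$$
Use $q=R^{-3}$ in the general case and $q=1$ in the low-rank case.

It suffices to show that the event $\mathbb E[(\bar p_K-f)^2\mid\theta_0]>\epsilon$ has probability at most $\delta$. Suppose it has larger probability, and condition on it from now on.

**Choosing a window.** By Lemma 3.6, the total expected activity is at most $CnR^3$. Split the first $K$ rounds into windows of length $L$. By averaging, there is an even $k\le K-L$ such that
$$W:=\sum_{j=1}^LW_{k+j}\quad\text{satisfies}\quad\mathbb EW\le\kappa^4. \tag{2}$$

The error of the public forecast is nonincreasing. Hence $\operatorname{Var}_{\mu_{\theta_k}}(f)\ge\epsilon/2$ with probability at least $\epsilon/2$. By (1), $\mathbb E\|\theta_k-\theta_0\|_\infty\le CK$. Together with Gaussian tails for $\theta_0$, this gives $\|\theta_k\|_\infty\le K^2$ except with probability $O(n^{-2})$.

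Partition the set
$$\{\theta\in V:\ \|\theta\|_\infty\le K^2,\ \operatorname{Var}_{\mu_\theta}(f)\ge\epsilon/2\}$$
into Borel *cells* of $\ell_\infty$ diameter at most $\kappa$. The usual packing bound shows that $(1+4K^2/\kappa)^d=R^{O(d)}$ cells suffice. Let $\mathcal U$ be the event that $\theta_k$ lies in a cell. Then
$$\Pr[\mathcal U]\ge\epsilon/2-O(n^{-2}). \tag{3}$$

Choose a base point $\theta^*$ in each cell. For that cell, write $\nu=\mu_{\theta^*}$ and $v=\mathbb E_\nu f$. Below, $\nu$ and $v$ refer to the cell containing $\theta_k$. Outside $\mathcal U$, set $v=\bar p_k$. In all cases $|v-\bar p_k|\le C\kappa$.

**Replacing the messages by noise.** Put $Z_j=(m_{k+j}-v)/\sigma$. Let $\mathbb P$ be the law of $(\theta_k,a,b,Z_1,\dots,Z_L)$. Let $\mathbb Q$ have the same marginal on $(\theta_k,a,b)$, but make the $Z_j$ fresh independent standard Gaussians. Under either law, later states and forecasts are computed from these variables using (1).

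Since $\mu_\theta(i)^q\ge\mu_\theta(i)$, the bound (2) gives $\mathbb E_{\mathbb P}(p_{k+j}-\bar p_{k+j-1})^2\le\kappa^4$. By orthogonality of martingale increments, it also gives $\mathbb E_{\mathbb P}(\bar p_{k+j-1}-\bar p_k)^2\le\kappa^4$. Hence $\mathbb E_{\mathbb P}(p_{k+j}-v)^2\le C\kappa^2$, and the chain rule yields
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_{j\le L}\frac{\mathbb E_{\mathbb P}(p_{k+j}-v)^2}{2\sigma^2}\le CL\kappa^2 .$$
By Pinsker's inequality, and because forecasts are bounded,
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le C\sqrt L\,\kappa,\qquad\mathbb E_{\mathbb Q}(p_{k+j}-v)^2\le C\sqrt L\,\kappa. \tag{4}$$

**Quiet windows are unlikely.** Section 4 proves the following lemma.

**Lemma 3.9.** *There is a measurable set of pairs $(\theta_k,Z)$, called quiet, such that:*

*(a) Under $\mathbb Q$, the probability that $\mathcal U$ occurs and $(\theta_k,Z)$ is not quiet is $O(n^{-2})$.*

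*(b) For each cell, with probability at least $1-n^{-2}$ over a standard Gaussian $Z$, the states $\theta$ in that cell for which $(\theta,Z)$ is quiet have volume at most $e^{-cn^3}$.*

Under $\mathbb Q$, the vector $Z$ is independent of $\theta_k$. So the exceptional event in (b), for the cell containing $\theta_k$, has probability at most $n^{-2}$. For the remaining outcomes we use Lemma 3.5 and sum over cells:
$$\Pr[\mathcal U]\le O(n^{-2})+R^{O(d)}\cdot\frac{N^2}{\delta\eta^d}\cdot e^{-cn^3}=O(n^{-2}).$$
The last step holds because the factor multiplying $e^{-cn^3}$ is $e^{O(n^{3/2})}$. Since $\epsilon\ge1/n$, this contradicts (3) for large $n$. ∎

## 4 Linearizing Around a False Consensus

This section proves Lemma 3.9. The difficulty is that some signals may have extremely small probability, and their forecasts need not be close to $v$. The two cases handle these signals differently.

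Fix a cell. From here on, $\alpha_w$ and $\beta_u$ are computed from tilts of $\nu$. Let $\Delta_0=\theta_k-\theta^*$ and $\Delta_j=T_j(\Delta_{j-1})$. For odd $j$, the map $T_j$ is
$$T_j(u,w)=\Big(u+\frac{Z_j(\alpha_w-v)}\sigma-\frac{(\alpha_w-v)^2}{2\sigma^2},\ w\Big). \tag{5}$$
Even steps are symmetric, here and below. This update differs from (1) by a constant function, so the posterior after round $k+j$ is $\nu_{\Delta_j}$.

If all $|Z_j|\le n$, then $\|\Delta_j\|_\infty\le\kappa+CnL<R$ for every $j\le L$. At a point $\Delta=(u,w)$, the only nonzero block of $DT_j-I$ is
$$w'\ \longmapsto\ \Big(\frac{Z_j}\sigma-\frac{\alpha_w-v}{\sigma^2}\Big)D\alpha_w[w'],\qquad D\alpha_w[w'](a)=\mathbb E_{\nu_\Delta}\big[(f-\alpha_w(a))\,w'(b)\mid a\big]. \tag{6}$$

In proving part (b), we may assume that all $|Z_j|\le n$, because both definitions of quiet will require this. We may also assume that the cell has at least one quiet pair.

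### 4.1 The Low-Rank Case

Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and let $\chi(t)=e^t-1-t$. Define the open convex set
$$U=\{(u,w)\in V:\ \|(u,w)\|_\infty<R,\ \ \mathbb E_\nu[\chi(u)+\chi(w)]<\tau^6\}.$$
Let $e_j$ be the squared $L^2(\nu)$ distance between $v$ and the speaker's forecast function in step $j$. Call a pair *quiet* if all $|Z_j|\le n$, all $e_j\le\tau^6$, and $\Delta_0,\dots,\Delta_L\in U$.

**Proof of (a).** Under $\mathbb Q$ and given $\theta_k$, the signals have law $\mu_{\theta_k}\ge\nu/2$ and are independent of $Z$. So (4) gives $\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal U}e_j]\le C\sqrt L\kappa$.

Given the past, the increment in (5) has mean $-(\alpha_w-v)^2/(2\sigma^2)$, and its exponential has mean $1$. So step $j$ raises $\mathbb E_\nu[\chi(u)+\chi(w)]$ by $e_j/(2\sigma^2)$ in conditional expectation. This quantity starts at $O(\kappa^2)$. Its expectation on $\mathcal U$ is therefore at most $CL^{3/2}\kappa$ at every step. Markov's inequality, Gaussian tails and a union bound give failure probability $O(L^{5/2}\tau^6+Le^{-n^2/2})=O(n^{-2})$.

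**Proof of (b).** We have $|e^t-1|\le C(\sqrt{\chi(t)}+\chi(t))$. So for $\Delta\in U$, each marginal of $\nu_\Delta$ is within $C\tau^3$ of the corresponding marginal of $\nu$ in $\ell_1$. By independence, the forecast functions then vary by at most $C\tau^3$ over $U$, in $\ell_\infty$. The first two steps of a quiet pair now show that, throughout $U$,
$$\|\alpha_w-v\|_\nu,\ \|\beta_u-v\|_\nu\le C\tau^3. \tag{7}$$

By John's theorem, $V_{\mathcal A}$ and $V_{\mathcal B}$ have Euclidean norms satisfying $\|\cdot\|_J\le\|\cdot\|_\infty\le\sqrt d\,\|\cdot\|_J$. Give each space the Euclidean norm
$$|u|^2=\|u\|_\nu^2+\tau^2\|u\|_J^2 .$$
Using its inner product, define $M:V_{\mathcal B}\to V_{\mathcal A}$ by $\langle u,Mw\rangle=\mathbb E_\nu[(f-v)\,u(a)w(b)]$. Then $\|M\|\le1$.

Also define $(M_0w)(a)=\mathbb E_\nu[(f-v)w(b)\mid a]$, which lies in $V_{\mathcal A}$. Since $\|M_0w\|_\infty\le\|w\|_\nu$,
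$$|\langle u,M_0w-Mw\rangle|=\tau^2|\langle u,M_0w\rangle_J|\le\tau|u||w|. \tag{8}$$

As an operator between the $L^2(\nu)$ spaces, $M_0$ has rank at most $r+1$ and squared Hilbert–Schmidt norm $\operatorname{Var}_\nu f\ge\epsilon/2$. So its largest singular value satisfies $\lambda\ge\sqrt{\epsilon/(2(r+1))}\ge2/n$. The corresponding unit singular functions lie in $V_{\mathcal A}$ and $V_{\mathcal B}$, and they are bounded by $1/\lambda$. Their norms $|\cdot|$ are thus at most $\sqrt2$, and $\|M\|\ge\lambda/2\ge1/n$.

Next we bound the derivative. Let $\Delta\in U$ and $|w'|\le1$, so that $\|w'\|_\infty\le\sqrt d/\tau$. Take any function of $b$ whose magnitude is pointwise at most that of $w'$. Its expectations under $\nu_\Delta$ and $\nu$ differ by at most $C\tau^2\sqrt d\le\tau$. Together with (7), this gives
$$\|D\alpha_w[w']\|_\infty\le2,\qquad\|D\alpha_w[w']-M_0w'\|_\nu\le C\tau .$$
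So the image of $w'$ under (6) differs from $Z_jM_0w'/\sigma$ by at most $Cn\tau$ in $\|\cdot\|_\nu$, and by at most $Cn$ in $\|\cdot\|_\infty$. The difference is therefore at most $Cn\tau$ in $|\cdot|$. By (8), $\|DT_j-\Lambda_j\|\le Cn\tau\le R^{-5}$.

The set $U$ lies in the $|\cdot|$-ball of radius $2R$, so Lemma 3.8 applies. The standard norm is at most $\sqrt{Nd}/\tau$ times $|\cdot|$. Converting to standard volume therefore costs a factor of at most $(\sqrt{Nd}/\tau)^d=e^{O(n^{3/2})}$. This proves (b). ∎

### 4.2 The General Case

There are $d$ signals in total. So for some $l\in\{1,\dots,d+1\}$, no signal has $\nu$-mass in $[e^{-(l+1)R^2},e^{-lR^2})$. Call the signals above this gap *heavy* and the others *light*.

Call a pair *quiet* if all $|Z_j|\le n$ and, in every step, each heavy signal of the speaker has forecast within $\tau^6$ of $v$.

**Proof of (a).** By (2), (4) and Gaussian tails, with $\mathbb Q$-probability $1-O(n^{-2})$ we have $W\le\kappa^2$ and all $|Z_j|\le n$. Suppose this happens and $\mathcal U$ occurs.

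Throughout the window, each heavy signal has mass at least $e^{-(d+1)R^2-4R}\ge e^{-R^3}$. The $q$th power of this mass is at least $1/e$. By the definition of $W$, its forecast in its owner's rounds is within $2\kappa$ of the public forecast. The public forecast is within $(\sqrt L+C)\kappa$ of $v$. Hence the pair is quiet.

**Proof of (b).** We first delete the light signals and then rescale the heavy ones.

*Deleting light signals.* Let $\nu^\circ$ be the unnormalized restriction of $\nu$ to pairs of heavy signals. Define reduced maps $T_j^\circ$ on the heavy coordinates by (5), with forecasts computed from $\nu^\circ$.

When $\|\Delta\|_\infty<R$, a heavy signal assigns conditional probability at most $de^{2R-R^2}$ to light signals. Its true and reduced forecasts differ by at most this amount. By (6), each $T_j^\circ$ is $Cn$-Lipschitz in $\ell_\infty$. So the reduced orbit and the heavy part of the true orbit, started at the same heavy coordinates, stay within distance
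$$(Cn)^{L+2}\,de^{2R-R^2}\le\kappa .$$

For a quiet pair, each heavy coordinate moves by at most $Cn\tau^6$ per step. So both orbits stay in the box $U$ of heavy vectors with $\ell_\infty$ norm less than $\tau^5$.

Reduced forecasts are $1$-Lipschitz in $\ell_\infty$. The first two steps of a quiet pair therefore show that all reduced forecasts are within $C\tau^5$ of $v$ throughout $U$. On $U$, the reduced conditional probabilities change by factors of $1+O(\tau^5)$. By (6), for odd $j$ the $(a,b)$ entry of $DT_j^\circ-I$ on $U$ is
$$\nu^\circ(b\mid a)\Big(\frac{Z_j(f(a,b)-v)}\sigma+O(n\tau^5)\Big). \tag{9}$$

*Rescaling.* Let
$$B_{ab}=\frac{\nu^\circ(a,b)}{\sqrt{\nu^\circ(a)\nu^\circ(b)}}\le1,\qquad M_{ab}=B_{ab}\,(f(a,b)-v).$$
Cauchy–Schwarz gives $\|M\|\le1$. Also $\sum_{a,b}\nu^\circ(a,b)|f(a,b)-v|\ge\epsilon/2-de^{-R^2}\ge\epsilon/4$. So some entry of $M$ has magnitude at least $\epsilon/(4N^2)\ge1/n$, and $\|M\|\ge1/n$.

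Scaling coordinate $i$ by $\sqrt{\nu^\circ(i)}$ would put (9) in the form required by Lemma 3.8, but it would distort volume too much. We cap the ratios between successive masses instead. List the heavy signals $i_1,i_2,\dots$ in decreasing order of $\nu^\circ$-mass, and set
$$\psi(i_1)=1,\qquad\frac{\psi(i_{t+1})}{\psi(i_t)}=\max\Big\{\frac{\nu^\circ(i_{t+1})}{\nu^\circ(i_t)},\ \tau^2\Big\}.$$
Scale coordinate $i$ by $\sqrt{\psi(i)}$. This replaces the factor $\nu^\circ(b\mid a)$ in (9) by $B'_{ab}=\sqrt{\psi(a)/\psi(b)}\;\nu^\circ(b\mid a)$.

We claim that $|B'_{ab}-B_{ab}|\le\tau$. If no ratio between $a$ and $b$ was capped, the two are equal. Otherwise the smaller mass is at most $\tau^2$ times the larger, so $B_{ab}\le\tau$. If $a$ has the smaller mass, then $\psi(a)/\psi(b)\le\tau^2$, and so $B'_{ab}\le\tau$. If $b$ has the smaller mass, then $\psi(a)/\psi(b)\le\nu^\circ(a)/\nu^\circ(b)$, and so $B'_{ab}\le B_{ab}$. This proves the claim.

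Even steps give $M^\top$ in the same way. In the new coordinates, $\|DT_j^\circ-\Lambda_j\|\le Cdn\tau\le R^{-5}$, and $U$ lies in the unit ball. Lemma 3.8 bounds the volume of the heavy coordinates of quiet states.

Undoing the scaling costs a factor of at most $\tau^{-d^2}=e^{O(n\log n)}$. Within the cell, each light coordinate ranges over an interval of length at most $1$. This proves (b), and completes the proof of Lemma 3.9. ∎

## 5 A One-Shot-to-Online Reduction

We now work in the repeated setting of [CGGR25], with a noisy channel. On each of $T\ge3$ days, an adversary who knows the past chooses $(a^t,b^t,y^t)\in\Omega:=\mathcal A\times\mathcal B\times\{0,1\}$. Each party sees only its own signal. They alternate sending numbers $p^t_1,\dots,p^t_K\in[0,1]$ through the channel of Protocol 1, and then they see $y^t$. They share random bits, drawn afresh each day after the adversary moves.

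A *test* $g$ specifies a round $k$ and a $[-1,1]$-valued function of the speaker's signal, the messages $m_1,\dots,m_{k-1}$, and the forecast $p_k$. Its *bias* is
$$\Big|\frac1T\sum_tg^t\,(y^t-p_k^t)\Big|,$$
where $g^t$ is its value on day $t$. Indicators of a bucket for $m_{k-1}$ and a bucket for $p_k$ give bucketed conversation calibration, conditional on the message heard. This bounds distance to calibration, as in [CGGR25, Section 6.1]. Our tests may also use the whole conversation and the speaker's signal.

**Theorem 5.1.** *Fix $\epsilon\in(0,1/2]$, let $K=\lceil(N\log T/\epsilon)^{C}\rceil$ for a suitable constant $C$, and fix a nonempty finite family $\mathcal G$ of tests. There are algorithms for the two parties such that, against every adversary, the expected maximum bias over $\mathcal G$ is $O(\Gamma)$, where $\Gamma=T^{-1/4}\sqrt{\log(N|\mathcal G|)}$. Moreover,*
$$\mathbb E\Big[\frac1T\sum_t(p_K^t-y^t)^2-\min_{h:\mathcal A\times\mathcal B\to[0,1]}\frac1T\sum_t(h(a^t,b^t)-y^t)^2\Big]\le\epsilon+O(N^2\Gamma).$$
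*The algorithms use $\mathrm{poly}(N,K,T,|\mathcal G|)$ real operations, Gaussian samples and test evaluations.*

The parties will act as Bayesians for a prior that they choose together. The choice follows the minimax approach to calibration [San03, LNPR22]. On a vanishing fraction of days, they use the channel to spell out their signals. The numbers sent on those days count as forecasts in both guarantees.

We use the standard regret bound for multiplicative weights: over $T$ steps with $J$ options and bounded payoffs, the regret is $O(\sqrt{T\log J})$.

*Proof.* **A conversation for each prior.** Given a distribution $\pi$ on $\Omega$, mix it with the uniform distribution, giving the latter weight $1/T$. Let $f_\pi$ be the pooled forecast of this mixture. The procedure $\Pi(\pi)$ draws a $(1/T)$-perturbation and runs $K$ rounds of Protocol 1 as if the perturbed mixture were the prior.

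Record the following bounded statistics in a vector $S$ of length $J=2|\mathcal G|+2N^2+2$, padding with zeros if necessary:

1. $\pm g\cdot(y-p_k)$, for each test $g$ and its round $k$;
2. $\pm\mathbf 1[(a,b)=(a',b')]\,(y-f_\pi(a,b))$, for each pair $(a',b')$;
3. $f_\pi(a,b)\,(f_\pi(a,b)-y)$;
4. $(p_K-y)^2-(f_\pi(a,b)-y)^2-\epsilon$.

Suppose the instance is drawn from the perturbed mixture. The first three kinds of statistic then have mean zero. The last has mean at most zero, by Theorem 3.1 with accuracy and failure probability both $\epsilon/2$.

The perturbed mixture has expected total variation distance $O(\sqrt{\log N}/T)$ from $\pi$. So when the instance is drawn from $\pi$, every coordinate of $S$ has mean at most $O(\sqrt{\log N}/T)$.

**Choosing a prior.** Fix a probability vector $\lambda$ over the statistics. Run multiplicative weights on $\Omega$ for $T$ steps, producing distributions $\pi_1,\dots,\pi_T$. At step $i$, sample a perturbation and channel noise, and simulate $\Pi(\pi_i)$ on every $\omega\in\Omega$. Give $\omega$ the payoff $\langle\lambda,S\rangle$.

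The learner's expected payoff per step is at most $O(\sqrt{\log N}/T)$. By the regret bound, each fixed $\omega$ has expected average payoff at most $O(\sqrt{\log N/T})$. The randomness sampled at step $i$ is independent of $\pi_i$. Hence choosing $i$ uniformly and running $\Pi(\pi_i)$ afresh ensures
$$\mathbb E\langle\lambda,S\rangle\le O\big(\sqrt{\log N/T}\big)\qquad\text{for every instance }\omega. \tag{10}$$
The parties can make this choice from shared randomness alone.

**Learning the weights.** The parties maintain weights $\lambda^t$ with a second copy of multiplicative weights. Each day they choose a prior satisfying (10) for $\lambda^t$. They also flip a shared coin $B_t$ that equals $1$ with probability $\rho=T^{-1/4}$.

- If $B_t=0$, they hold the conversation and leave the weights unchanged. Let $S^t$ be its vector of statistics.
- If $B_t=1$, they send their signals in binary, repeating each bit $O(\log(NT))$ times, and decode from the public messages. After seeing the label, they simulate the conversation using shared randomness. They update the weights with its vector of statistics $S^t$.

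The repetitions fit within $K$ rounds, and the probability of any decoding error is at most $1/T$. We may therefore analyze the process with perfect decoding, at an additive cost of $O(1/T)$.

Given the past and the day's instance, $S^t$ is independent of $B_t$. The regret bound and (10) give
$$\mathbb E\max_j\sum_tB_tS^t_j\le O\big(\sqrt{T\log J}\big).$$
Azuma's inequality gives the same bound for $\mathbb E\max_j\sum_t(\rho-B_t)S_j^t$. Adding the two and dividing by $\rho T$,
$$\mathbb E\max_j\frac1T\sum_tS_j^t\le O(\Gamma).$$
The statistics of the numbers actually sent differ from $S^t$ only when $B_t=1$, which adds $O(\rho)$. The first kind of statistic now gives the bias bound.

For the regret bound, every $h$ satisfies
$$(f_\pi-y)^2-(h-y)^2\le2f_\pi(f_\pi-y)+2h\,(y-f_\pi).$$
The second and third kinds of statistic bound the time average of the right side, for all $h$ simultaneously, by a quantity of expectation $O(N^2\Gamma)$. Adding the fourth statistic finishes the proof. ∎

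## 6 Discussion and Conclusion

Agreement survives when exact Bayesian reasoning is relaxed [CGGR25]. Our results show that false consensus, its best-known failure, is fragile. With noisy forecasts it occurs only on a null set of priors, and a perturbation small enough to hide in the calibration error removes it. For protocol design, this means that stopping at the first approximate agreement can lose almost all the available information. Theorem 3.3 shows that the wait for that information can be long.

Several questions remain open. Our polynomial is far from the lower bound. The low-rank result needs independence and exact low rank. With three parties and a three-way parity, the linearized update is trivial, so our escape argument does not apply. Finally, it would be valuable to find a tractable calibration condition that forces every pair of forecasters satisfying it to amplify small asymmetries as Bayesians do.

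## A Additional Material from Section 3

We use the following form of Furstenberg's theorem.

**Theorem A.1** ([Fur63]; see [BL85, Part A, Chapters II–III]). *Let $Y_1,Y_2,\dots$ be i.i.d. matrices in $SL_2(\mathbb R)$ with $\mathbb E\log\|Y_1\|<\infty$. Suppose the closed group generated by their support is noncompact and preserves no nonempty finite set of lines. Then $\frac1m\mathbb E\log|Y_m\cdots Y_1z|$ converges to a positive constant, uniformly over unit vectors $z$.*

*Proof of Lemma 3.7.* For $z=(x,y)\ne0$, let
$$\Phi(z)=\log(x^4+x^2y^2+y^4)=4\log|z|+O(1).$$
We claim that there are an even $\ell$ and a $c>0$ such that, for all $s\in[0,1/\sigma]$ and $z\ne0$,
$$\mathbb E\,\Phi(S_\ell\cdots S_1z)-\Phi(z)\ge cs^2. \tag{11}$$
The left side is invariant under scaling $z$, so assume $|z|=1$.

For small $s$, expand in the two shear parameters. The third derivatives are bounded by a polynomial in those parameters, uniformly in $z$. Hence
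$$\mathbb E\,\Phi(S_2S_1z)-\Phi(z)=\frac{s^2}2\big(y^2\Phi_{xx}+x^2\Phi_{yy}\big)+O(s^3).$$
With $t=x^2y^2\in[0,1/4]$, direct differentiation gives
$$y^2\Phi_{xx}+x^2\Phi_{yy}=\frac{2+20t}{1-t}-\frac{20t-8t^2}{(1-t)^2}=\frac{2-2t-12t^2}{(1-t)^2}\ge\frac34 .$$
Summing over pairs of steps proves (11) for every even $\ell$, whenever $s$ is at most some constant $s_0>0$.

For $s\in[s_0,1/\sigma]$, the support of $S_2S_1$ generates $SL_2(\mathbb R)$. By Theorem A.1, there is an even $\ell(s)$ for which the left side of (11) exceeds $2$ for all unit $z$. By dominated convergence and compactness of the circle, it exceeds $1$ on a neighborhood of $s$. The same then holds for every multiple of $\ell(s)$. Cover the interval by finitely many such neighborhoods and take a common multiple. This proves (11).

Let $\Xi$ be the change in $\Phi$ over a block of $\ell$ steps. Since $|\nabla\Phi(z)|\le C/|z|$, integrating along each shear gives $|\Xi|\le Cs\sum_j|Z_j|$, with the sum taken over the block. So for a sufficiently small constant $\gamma'>0$ and any starting vector,
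$$\mathbb Ee^{-\gamma'\Xi}\le1-\gamma'\,\mathbb E\Xi+\gamma'^2\,\mathbb E\big[\Xi^2e^{|\Xi|}\big]\le1-c\gamma's^2+C\gamma'^2s^2\le e^{-c's^2}.$$
Apply this successively to the complete blocks between times $j$ and $l$. The $O(\ell)$ remaining steps cost a constant factor. The lemma follows with $\gamma=4\gamma'$. ∎

*Proof of Theorem 3.3.* All constants in this proof are absolute. Let $H$ be the Kronecker product of an $r\times r$ Hadamard matrix with $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Its rows and columns sum to zero, its rank is $r$, and $\|H\|=2\sqrt r$. Let $f=(1+H)/2$ entrywise, and let $\mu$ be uniform.

Call a state *balanced* if every signal has mass in $[1/(2N),2/N]$. Put $\mathcal D_k=\mathrm{KL}(\mu_{\theta_k}\|\mu)$. An unbalanced state has $\mathcal D_k\ge c/r$.

Initially, Jensen's inequality bounds the model's part of $\mathcal D_0$ by $\sum_a(\mu_{\theta_0}(a)-1/N)\,u_0(a)$. By Gaussian integration by parts, this has expectation at most $\eta^2$. The human's part is symmetric, so $\mathbb E\mathcal D_0\le2\eta^2$.

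Suppose the state is balanced and the model speaks. The expected increase in $\mathcal D_k$ is the mutual information between its signal and its message. This is at most $\mathbb E_{\mu_{\theta_k}}(\alpha-1/2)^2/(2\sigma^2)$, where $\alpha$ is the model's forecast function.

Let $x$ be the public marginal of the human's signal minus the uniform distribution. Then $\alpha-1/2=Hx/2$, so
$$\mathbb E_{\mu_{\theta_k}}(\alpha-1/2)^2\le\frac2N\,r\|x\|_2^2\le\frac{C\mathcal D_k}r .$$
The last step uses $N\|x\|_2^2\le C\mathcal D_k$, which holds in balanced states. The human's rounds are symmetric.

Stop the process at the first unbalanced state. Markov's inequality shows that such a state is reached by round $k$ with probability at most
$$Cr\eta^2\exp\big(Ck/(\sigma^2r)\big).$$
This is at most $1/2$ under the hypotheses of the theorem. In a balanced state, given either party's signal, each of the two values of $f$ has probability at least $1/4$. The speaker's conditional squared error is then at least $3/16$, and the theorem follows. ∎
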